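\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\SetKwInOut{Input}{Input}
\SetKwInOut{Parameters}{Parameters}
\SetKwInOut{Output}{Output}

\begin{document}

\title{Optimal Quantum Algorithms for Sampling from R\'enyi Escort Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The R\'enyi entropy of a distribution $\bp=(p_i)_{i=1}^n$ is determined by the power sum $P_\alpha=\sum_ip_i^\alpha$, which is also the normalizing constant of the escort distribution $(p_i^\alpha/P_\alpha)_{i=1}^n$. Recent quantum algorithms estimate this constant from purified quantum query-access to $\bp$. We ask how many queries it takes to sample from the escort distribution itself. For $1<\alpha<2$, an exact sample costs $\Theta(\sqrt n)$ expected queries. For $1/2<\alpha<1$, producing $m$ independent exact samples costs $\Theta\big((mn)^{1/(2\alpha)}+m\,n^{1/(2\alpha)-1/2}\big)$ expected queries, although the classical expected cost is infinite. For $0<\alpha\le1/2$, the quantum expected cost is infinite as well. If total variation error $\epsilon$ is allowed, the worst-case query complexity is $\Theta\big((n^{\max\{1,\alpha\}}/\epsilon)^{1/(2\alpha)}\big)$ for every $\alpha\in(0,2)\setminus\{1\}$. Our samplers reweight $\bp$ by stable random variables and use no polynomial approximation. Our lower bounds for exact sampling come from a sharp general inequality between the expected number of queries of a quantum algorithm and an integral of relative entropies of its outputs.
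\end{abstract}

\section{Introduction}

A family of nonnegative weights gives rise to two basic computational tasks: estimating their sum, and drawing an index with probability proportional to its weight. For the weights $p_i^\alpha$, where $\bp$ is a probability distribution, the first task is the estimation of the R\'enyi entropy $H_\alpha(\bp)$~\cite{renyi}. The second is sampling from the \emph{escort distribution}~\cite{beck}
\begin{equation*}
p_i^{(\alpha)}=\frac{p_i^\alpha}{P_\alpha},\qquad P_\alpha=\sum_{j=1}^np_j^\alpha .
\end{equation*}
This is $\bp$ at temperature $1/\alpha$. It describes the optimal strategy in several problems whose optimal value is a R\'enyi entropy, including source coding with exponential cost~\cite{campbell} and guessing by independent trials~\cite{botnets}.

Suppose that $\bp$ is unknown and is available through a unitary
\begin{equation*}
U_p\ket{0}_G\ket{0}_B=\sum_{i=1}^n\sqrt{p_i}\,\ket{\phi_i}_G\ket{i}_B
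\end{equation*}
with unknown garbage states $\ket{\phi_i}$~\cite{gl}. The estimation task is well studied in this model. Improving on~\cite{wzl,multilevel}, Xiong, Gao, and Li~\cite{xgl} estimate $H_\alpha(\bp)$ to additive error $\epsilon$ with
\begin{equation}\label{eq:xgl}
\widetilde{\cO}\Big(\frac{\sqrt n}{\epsilon}\Big)\ \text{ queries for }1<\alpha<2,\qquad
\widetilde{\cO}\Big(\frac{n^{1/(2\alpha)}}{\epsilon^{\max\{1,1/(2\alpha)\}}}\Big)\ \text{ queries for }0<\alpha<1 .
\end{equation}
In the second range they also prove the lower bound $\Omega(n^{1/(2\alpha)-1/2}/\epsilon)$. The accepting branches of their circuits carry approximations of the weights $p_i^\alpha$, but only the total weight is measured.

These results do not determine the cost of sampling. A single escort sample says almost nothing about $P_\alpha$, so the lower bounds do not transfer. On the algorithmic side, the polynomial approximations behind \eqref{eq:xgl} introduce a bias that no fixed degree removes. Classically, such a bias is unavoidable at bounded expected cost for every $\alpha<1$. Indeed, couple the runs of a classical sampler on $(1,0)$ and $(1-\tau,\tau)$. They differ with probability at most $\tau\,\E T$, where $T$ is the number of samples used on $(1,0)$. The two escort distributions are at distance at least $\tau^\alpha/2$, so letting $\tau\to0$ shows that an exact sampler has $\E T=\infty$. We are led to ask:
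\begin{quote}
How many quantum queries does it take to sample from the escort distribution, and for which orders can this be done exactly?
\end{quote}

\subsection{Main results}

We answer this question for all $\alpha\in(0,2)\setminus\{1\}$. Table~\ref{tab:main} summarizes the cost of one sample. Throughout, implicit constants depend only on $\alpha$, and our bounds hide no logarithmic factors.

\begin{table}[ht]
\centering
\caption{Query complexity of one sample from $\bp^{(\alpha)}$, for $n\ge2$ and total variation error $0<\epsilon\le\epsilon_\alpha$}
\label{tab:main}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|ccc}
Order & Worst case, error $\epsilon$ & Expected, error $\epsilon$ & Expected, exact\\\hline
$1<\alpha<2$ & $\Theta(\sqrt n/\epsilon^{1/(2\alpha)})$ & $\Theta(\sqrt n)$ & $\Theta(\sqrt n)$\\
$1/2<\alpha<1$ & $\Theta((n/\epsilon)^{1/(2\alpha)})$ & $\Theta(n^{1/(2\alpha)})$ & $\Theta(n^{1/(2\alpha)})$\\
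$\alpha=1/2$ & $\Theta(n/\epsilon)$ & $\Omega(n+\sqrt n\log\frac1\epsilon)$, $\cO(n\log\frac1\epsilon)$ & $\infty$\\
$0<\alpha<1/2$ & $\Theta((n/\epsilon)^{1/(2\alpha)})$ & $\Theta(\epsilon\,(n/\epsilon)^{1/(2\alpha)})$ & $\infty$
\end{tabular}
\end{table}

\textit{1) Orders above one:} For $1<\alpha<2$, Theorem~\ref{thm:large} gives an exact sampler whose number of queries $T$ satisfies
\begin{equation}\label{eq:tail}
\Pr[T>t]=\cO\Big(\frac{n}{P_\alpha\,t^{2\alpha}}\Big)\qquad\text{for all }t>0 .
\end{equation}
Its expected cost is $\cO(\sqrt n)$, and it needs no estimate of $P_\alpha$.

\textit{2) Orders below one:} For $0<\alpha<1$, Theorem~\ref{thm:small} gives an exact sampler with the same tail bound \eqref{eq:tail}. This tail is integrable when $\alpha>1/2$. In that range we also determine the expected cost of $m$ independent exact samples, which is
\begin{equation}\label{eq:many}
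\Theta\Big((mn)^{\frac1{2\alpha}}+m\,n^{\frac1{2\alpha}-\frac12}\Big)
\end{equation}
for all $m\ge1$ and $n\ge2$. Thus the cost per sample falls by a factor of $\sqrt n$ in large batches. Its limiting order is the coefficient of $1/\epsilon$ in the estimation lower bound of~\cite{xgl}.

\textit{3) Lower bounds:} Theorem~\ref{thm:lower} shows that the worst case of \eqref{eq:tail} over $\bp$ is optimal at every $t$. Theorem~\ref{thm:kl} applies to any quantum algorithm with finitely many outputs. If rotating the oracle through an angle $\theta$ produces the output distribution $D_\theta$, then the expected number of queries at $\theta=0$ satisfies
\begin{equation*}
\E_0T\ \ge\ \frac1{2\pi}\int_{-\infty}^{\infty}\frac{\KL(D_0\|D_\theta)}{\theta^2}\dd\theta ,
\end{equation*}
and the constant is sharp. Since relative entropy is additive over independent samples, this gives the linear term of \eqref{eq:many}. For exact escort sampling, the integral diverges precisely when $\alpha\le1/2$. The order at which the precision exponent in \eqref{eq:xgl} changes is therefore the boundary between finite and infinite sampling cost.

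We do not close the gap in Table~\ref{tab:main} at $\alpha=1/2$. For non-integer $\alpha>2$, and for many samples with $1<\alpha<2$, we obtain lower bounds without matching algorithms. All results concern queries; we make no claim about gate count or memory.

\subsection{Related works}

\textit{Classical exact sampling:} Transforming samples of an unknown distribution into exact samples of another is the subject of Bernoulli factories~\cite{keane,mendo} and dice enterprises~\cite{morina}. Taylor~\cite{taylor} relates the tails of their running times to polynomial approximation. For integer orders $k$, an exact classical escort sampler with expected cost $\cO(1/\|\bp\|_k)$ is given in~\cite{powering}.

The fact that stable weights turn linear sampling into power sampling, stated in Lemma~\ref{lem:stable}(a), is known. Pettie and Wang~\cite[Theorem 12]{pettie} use it in data streams, where the entire input is read. Lemma~\ref{lem:stable}(b) adapts a standard argument for generalized arcsine laws; see~\cite{pitman}. Our contribution here is to show that these weights give optimal quantum query bounds, both for one sample and for batches.

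\textit{Quantum estimation and sampling:} Quantum R\'enyi entropy estimation was developed in~\cite{liwu,wzl,multilevel,xgl}. The estimators of~\cite{xgl} start from a $\bp$-weighted state for $\alpha>1$ and from a uniform state for $\alpha<1$, the latter as in~\cite{tsallis}. Our two samplers use the corresponding two base measures. Xiong~\cite{integer} prepares collision states, whose labels follow integer-order escort distributions, in order to estimate integer-order entropies. We use his simulation of a table of independent samples, which is in the spirit of Zhandry's compressed oracles~\cite{zhandry}.

Quantum rejection sampling~\cite{orr} changes amplitudes by known ratios, whereas our ratios depend on the unknown $\bp$. Quantum Bernoulli factories~\cite{dale} consume copies of a state and have no access to its preparation unitary. Hamoudi~\cite{hamoudi} obtains savings for batches when the weights themselves can be queried. To our knowledge, quantum query bounds for escort sampling of non-integer order have not been given before.

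\textit{Quantum lower bounds:} Theorem~\ref{thm:lower} uses a continuous form of the polynomial method~\cite{beals}. Its dual witness plays the role of a dual polynomial~\cite{bkt}, or of moment-matching priors~\cite{wuyang}. Theorem~\ref{thm:kl} rests on the logarithmic integral, a classical tool for entire functions~\cite{koosis}, which we average over the stopping time and output of the algorithm. We apply it to the oracle family used in the lower bound of~\cite{xgl}.

\subsection{Organization}
Section~\ref{sec:prelim} collects the model and the tools shared by our algorithms. Sections~\ref{sec:large} and~\ref{sec:small} give the samplers for $1<\alpha<2$ and $0<\alpha<1$. Section~\ref{sec:lower} proves the lower bounds and derives Table~\ref{tab:main} and \eqref{eq:many}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Distributions are on $[n]=\{1,\dots,n\}$ with $n\ge2$, and may have zero entries. Logarithms are natural, $H_\alpha(\bp)=\frac1{1-\alpha}\log P_\alpha$, and $\KL(D\|D')=\sum_yD(y)\log\frac{D(y)}{D'(y)}$. We put
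\begin{equation*}
N:=n^{\max\{1,\alpha\}} .
\end{equation*}
Since $P_\alpha\ge1$ for $\alpha<1$ and $P_\alpha\ge n^{1-\alpha}$ for $\alpha>1$, we always have $n/P_\alpha\le N$.

\subsection{Purified quantum query-access}

\begin{definition}[Escort sampler]\label{defn:sampler}
An oracle for $\bp$ is any unitary $U_p$ with $U_p\ket0_G\ket0_B=\sum_i\sqrt{p_i}\ket{\phi_i}_G\ket i_B$ for some unit vectors $\ket{\phi_i}$. A query is one use of $U_p$ or $U_p^\dagger$, possibly controlled. An \emph{$(m,\epsilon)$-sampler} is an algorithm that, for every $\bp$ and every oracle for $\bp$, halts almost surely with an output in $[n]^m$ whose law is within total variation distance $\epsilon$ of $(\bp^{(\alpha)})^{\otimes m}$. It is \emph{exact} if $\epsilon=0$.
\end{definition}

Operations that do not depend on the oracle are free. They include exact rotations, real-valued classical randomness, and intermediate measurements. The number of queries $T$ is therefore a random variable. The expected cost of a sampler is the supremum of $\E T$ over all oracles, and its worst-case cost is the least bound on $T$ that always holds.

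\begin{lemma}\label{lem:analytic}
Let $A_0,A_1$ be anti-Hermitian, let $V$ be unitary, and run an algorithm with the oracle $e^{A_0+xA_1}V$, where $x\in\mathbb R$. Let $g(x)$ be the probability of an event that is decided using at most $t$ queries.
\begin{itemize}
\item[(a)] The function $g$ extends to an entire function with $|g(z)|\le e^{2t\|A_1\||\mathrm{Im}\,z|}$.
\item[(b)] If $A_0=0$ and $A_1=\ket u\bra h-\ket h\bra u$ for orthonormal $\ket h,\ket u$, then $g$ is a trigonometric polynomial of degree at most $2t$.
\end{itemize}
\end{lemma}

\begin{proof}
Both conclusions are preserved by averaging, so fix the classical randomness. After deferring measurements, $g(x)=\|v(x)\|^2$, where $v(x)$ is obtained from a unit vector by fixed contractions and at most $t$ oracle calls. Extend the oracle and its inverse to $e^{A_0+zA_1}V$ and $V^\dagger e^{-A_0-zA_1}$. By the Lie product formula, both have norm at most $e^{\|A_1\||\mathrm{Im}\,z|}$. Then $g(z)=\langle v(\bar z)|v(z)\rangle$ proves (a). In case (b), the entries of the oracle and its inverse are affine in $\cos x$ and $\sin x$.
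\end{proof}

\subsection{Stable random weights}
For $0<\beta<1$, a positive random variable $S$ is \emph{$\beta$-stable} if $\E e^{-\lambda S}=e^{-\lambda^\beta}$ for $\lambda\ge0$. For independent copies $S_i$, constants $c_i\ge0$, and $s,r>0$, we have
\begin{equation}\label{eq:stable}
\sum_ic_iS_i\overset{d}{=}\Big(\sum_ic_i^\beta\Big)^{1/\beta}S,\qquad
\Pr[S>s]\le2s^{-\beta},\qquad
\E S^{-r}=\frac{\Gamma(1+r/\beta)}{\Gamma(1+r)} .
\end{equation}
The first identity follows by comparing Laplace transforms. The second statement is Markov's inequality for $1-e^{-S/s}$. The third follows from $S^{-r}=\Gamma(r)^{-1}\int_0^\infty\lambda^{r-1}e^{-\lambda S}\dd\lambda$.

\begin{lemma}\label{lem:stable}
Let $\nu$ be a distribution on $[n]$ with $A:=\sum_i\nu_ip_i^\beta>0$. For independent $\beta$-stable $S_1,\dots,S_n$, put
\begin{equation}\label{eq:Q}
Q_i=\frac{\nu_i^{1/\beta}S_i}{\sum_j\nu_j^{1/\beta}S_j},\qquad Z=\sum_ip_iQ_i .
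\end{equation}
\begin{itemize}
\item[(a)] For every $i$, $\E[p_iQ_i/Z]=\nu_ip_i^\beta/A$.
\item[(b)] If $x>0$ and $x^\beta\le A/2$, then $\Pr[Z<x]\le5x^\beta\,\nu(\{i:p_i<x\})/A$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $c_i=p_i\nu_i^{1/\beta}$, so that $\sum_ic_i^\beta=A$. Since $\E[Se^{-\lambda S}]=\beta\lambda^{\beta-1}e^{-\lambda^\beta}$,
\begin{equation*}
\E\frac{p_iQ_i}{Z}=\int_0^\infty\E\big[c_iS_ie^{-\lambda\sum_jc_jS_j}\big]\dd\lambda
=\int_0^\infty\beta c_i^\beta\lambda^{\beta-1}e^{-A\lambda^\beta}\dd\lambda=\frac{c_i^\beta}{A}.
\end{equation*}

For (b), the event $Z<x$ is the event
\begin{equation*}
\sum_{i:p_i>x}(p_i-x)\nu_i^{1/\beta}S_i<\sum_{i:p_i<x}(x-p_i)\nu_i^{1/\beta}S_i .
\end{equation*}
The two sides are independent. By \eqref{eq:stable}, they are distributed as $A_+^{1/\beta}S$ and $A_-^{1/\beta}S'$, where
\begin{equation*}
A_+=\sum_i\nu_i(p_i-x)_+^\beta\ge A-x^\beta\ge\frac A2,\qquad
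A_-=\sum_i\nu_i(x-p_i)_+^\beta\le x^\beta\nu(\{i:p_i<x\}).
\end{equation*}
Conditioning on $S$ bounds the probability by $2(A_-/A_+)\,\E S^{-\beta}$. Finally, $\E S^{-\beta}=1/\Gamma(1+\beta)<5/4$.
\end{proof}

\begin{lemma}[Stick-breaking~\cite{ppy,py}]\label{lem:stick}
Let $V_k\sim\mathrm{Beta}(1-\beta,k\beta)$, $k\ge1$, be independent, and put $w_k=V_k\prod_{j<k}(1-V_j)$. The decreasing rearrangement of $(w_k)$ has the law of $\big(\tau_k^{-1/\beta}/\sum_j\tau_j^{-1/\beta}\big)_{k\ge1}$, where $\tau_1<\tau_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$.
\end{lemma}

\subsection{Amplitude amplification}
A \emph{trial} draws an index $k\ge1$ from a known distribution $(w_k)$ and runs a circuit $C_k$, whose measured result is a value $y$ or ``reject''. We require that, for every finite $K$, the circuits $C_1,\dots,C_K$ can be run controlled on $k$ with $\cO(1)$ queries in total. A single circuit is the case $w_1=1$.

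\begin{lemma}\label{lem:resample}
Suppose a trial returns $y$ with probability $z_y$, and $z=\sum_yz_y>0$ is unknown. There is an algorithm $\mathsf{Resample}$ that almost surely reads only finitely many $w_k$, returns $y$ with probability exactly $z_y/z$, and satisfies
\begin{equation*}
\Pr[T>t]\le C(zt^2)^{-2}\quad\text{for all }t>0,\qquad \E T=\cO(z^{-1/2}),
\end{equation*}
where $C$ is a constant.
\end{lemma}

This is a variant of amplitude amplification with unknown success probability~\cite{bbht,bhmt}, and we prove it in the Appendix. We will choose the trial itself at random. If its success probability satisfies $\Pr[z<x]\le Bx^\gamma$ for all $x>0$, with $0<\gamma<2$ fixed, then
\begin{equation}\label{eq:mix}
\Pr[T>t]\le\E\min\{1,C(zt^2)^{-2}\}=\int_0^1\Pr\Big[z<\frac{\sqrt{C/u}}{t^2}\Big]\dd u=\cO(Bt^{-2\gamma}).
\end{equation}

\section{ESCORT SAMPLER ($1<\alpha<2$)}\label{sec:large}

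\begin{theorem}\label{thm:large}
Fix $1<\alpha<2$. There is an exact sampler for one sample from $\bp^{(\alpha)}$ such that, for every oracle and all $t>0$,
\begin{equation}\label{eq:large}
\Pr[T>t]=\cO\Big(\frac{\min\{1,n/t^2\}}{P_\alpha\,t^{2\alpha-2}}\Big).
\end{equation}
In particular, $\E T=\cO\big((n/P_\alpha)^{1/(2\alpha)}\big)=\cO(\sqrt n)$.
\end{theorem}

The second term of the minimum gives \eqref{eq:tail}. The first shows that the sampler stops within $\cO(e^{H_\alpha(\bp)/2})$ queries with probability $0.99$, whatever the alphabet size.

We write $p_i^\alpha=p_i\cdot p_i^{\alpha-1}$ and apply Lemma~\ref{lem:stable} with $\nu=\bp$. The weights \eqref{eq:Q} then depend on the unknown distribution, so we cannot compute them. We first realize them implicitly through a table of independent samples, and then simulate the table.

\begin{algorithm}[ht]
\caption{Exact sampling from $\bp^{(\alpha)}$ for $1<\alpha<2$}\label{algo:large}
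\Input{Oracle $U_p$; lookup access to independent $X_1,X_2,\ldots\sim\bp$.}
\Parameters{$\beta:=\alpha-1$.}
\Output{A label with law $\bp^{(\alpha)}$.}
Draw the weights $(w_k)$ of Lemma~\ref{lem:stick}, generating them as they are needed\;
Define a trial: draw $k\sim w$, obtain a label $i$ from one call to $U_p$, and return $i$ if $i=X_k$; otherwise reject\;
\Return the result of $\mathsf{Resample}$ on this trial, with $w$ and $X$ held fixed\;
\end{algorithm}

\subsection{Sample from $\bp^{(\alpha)}$ with a table of samples}

A lookup is the unitary $\ket{k,y}\mapsto\ket{k,y\oplus X_k}$, restricted to a known finite range of addresses $k$.

\begin{lemma}\label{lem:withtable}
Averaged over the table, Algorithm~\ref{algo:large} has output law $\bp^{(\alpha)}$. Its total number of queries and lookups satisfies \eqref{eq:large}.
\end{lemma}

\begin{proof}
Given $w$ and $X$, the trial returns $i$ with probability $p_iQ_i$, where $Q_i=\sum_{k:X_k=i}w_k$. We claim that $Q$ has the law \eqref{eq:Q} with $\nu=\bp$.

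The $X_k$ are i.i.d.\ and independent of $w$, so the order of the weights is irrelevant. By Lemma~\ref{lem:stick}, we may take $w_k\propto\tau_k^{-1/\beta}$. The sets $\{\tau_k:X_k=i\}$ are independent Poisson processes of rates $p_i$. Hence the sums $\sum_{k:X_k=i}\tau_k^{-1/\beta}$ are independent, with Laplace transforms
\begin{equation*}
\exp\Big(-p_i\int_0^\infty\big(1-e^{-\lambda u^{-1/\beta}}\big)\dd u\Big)=\exp\big(-p_i\Gamma(1-\beta)\lambda^\beta\big).
\end{equation*}
They are thus jointly distributed as $\Gamma(1-\beta)^{1/\beta}p_i^{1/\beta}S_i$, which proves the claim.

Lemma~\ref{lem:stable} now applies with $A=P_\alpha$. By Lemma~\ref{lem:resample}, the output is $i$ with probability $\E[p_iQ_i/Z]=p_i^\alpha/P_\alpha$. The labels with $p_i<x$ have total probability at most $\min\{1,nx\}$, so
\begin{equation}\label{eq:Zlarge}
\Pr[Z<x]=\cO\big(\min\{1,nx\}\,x^\beta/P_\alpha\big)
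\end{equation}
whenever $x^\beta\le P_\alpha/2$. If instead $x^\beta>P_\alpha/2\ge n^{-\beta}/2$, the expression inside $\cO(\cdot)$ exceeds $2^{-1-1/\beta}$, and \eqref{eq:Zlarge} holds trivially. Applying \eqref{eq:mix} with $\gamma=\beta$ and with $\gamma=\alpha$ gives \eqref{eq:large}.
\end{proof}

\subsection{Simulate the table via purified access}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
We follow~\cite[Lemma 4]{integer}, and repeat the argument because our table has no fixed length. Give each address $k$ a private copy of the registers $GB$, initialized to zero when $k$ first comes into range. Let $M_k$ XOR the label of this copy into the answer register. Implement a lookup by
\begin{equation*}
\sum_k\ket k\bra k\otimes U_{p,k}^\dagger M_kU_{p,k},
\end{equation*}
where $U_{p,k}$ acts on copy $k$. With swaps controlled on $k$, this takes two queries.

Fix $t$ and the classical randomness. The first $t$ queries involve only finitely many addresses, say $K$. Conjugate this part of the computation by $U_p^{\otimes K}$ on the private registers. Those registers now start in the state $(U_p\ket0\ket0)^{\otimes K}$, each lookup becomes $\sum_k\ket k\bra k\otimes M_k$, and all other operations are unchanged. Every operation then commutes with a measurement of the private labels. Performing this measurement at the start changes no observed probability and produces independent $X_1,\dots,X_K\sim\bp$.

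Since $t$ is arbitrary, the simulation has exactly the output law in Lemma~\ref{lem:withtable}, at no more than twice the cost. Integrating the tail bound gives the bound on $\E T$.
\end{proof}

\section{ESCORT SAMPLER ($0<\alpha<1$)}\label{sec:small}

\begin{theorem}\label{thm:small}
Fix $0<\alpha<1$.
\begin{itemize}
\item[(a)] There is an exact sampler for one sample from $\bp^{(\alpha)}$ that satisfies \eqref{eq:tail} for every oracle.
\item[(b)] If $\alpha>1/2$, then for every $m\ge1$ there is an exact sampler for $m$ independent samples with
\begin{equation}\label{eq:batch}
\E T=\cO\Big(P_\alpha^{-\frac1{2\alpha}}\Big[(mn)^{\frac1{2\alpha}}+m\,n^{\frac1{2\alpha}-\frac12}\Big]\Big).
\end{equation}
\end{itemize}
\end{theorem}

Here we take $\nu$ uniform and $\beta=\alpha$ in Lemma~\ref{lem:stable}. The weights can then be drawn without any query. Knowing them explicitly is what allows several samples to share their queries.

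\subsection{Draw one sample}

\begin{proof}[Proof of Theorem~\ref{thm:small}(a)]
Draw independent $\alpha$-stable $S_1,\dots,S_n$ and put $Q_i=S_i/\sum_jS_j$. Run $\mathsf{Resample}$ on the trial that obtains $i$ from $U_p$ and accepts it with probability $Q_i$. Lemma~\ref{lem:stable} applies with $A=P_\alpha/n$. Part (a) shows that the output law is $\bp^{(\alpha)}$. Part (b) gives $\Pr[Z<x]\le5nx^\alpha/P_\alpha$ when $x^\alpha\le A/2$, and this bound exceeds one otherwise. Now apply \eqref{eq:mix}.
\end{proof}

\subsection{Draw many samples via shared amplification}

Each output $\ell\in[m]$ receives its own weight vector $S^{(\ell)}$. A stable vector puts much of its mass on a few random coordinates, and these limit the acceptance probability of a trial. Independent vectors tend to have their large entries in different places, so one trial can serve many of them. Algorithm~\ref{algo:small} combines vectors of comparable total mass.

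\begin{algorithm}[ht]
\caption{Exact sampling from $(\bp^{(\alpha)})^{\otimes m}$ for $1/2<\alpha<1$}\label{algo:small}
\Input{Oracle $U_p$; number of samples $m$.}
\Parameters{$s_{-1}:=0$ and $s_j:=2^jn^{1/\alpha}$ for $j\ge0$.}
\Output{Independent labels $y_1,\dots,y_m$ with law $\bp^{(\alpha)}$.}
Draw independent $\alpha$-stable $S_i^{(\ell)}$ for $i\in[n]$ and $\ell\in[m]$\;
For $j\ge0$, let $G_j=\{\ell:s_{j-1}<\sum_iS_i^{(\ell)}\le s_j\}$ and $W_j=\max_i\sum_{\ell\in G_j}S_i^{(\ell)}$\;
\ForEach{$j$ with $G_j\ne\emptyset$}{
$F\leftarrow G_j$\;
\While{$F\ne\emptyset$}{
Define a trial: obtain $i$ from $U_p$, return $(\ell,i)$ with probability $S_i^{(\ell)}/W_j$ for each $\ell\in F$, and reject with the remaining probability\;
Run $\mathsf{Resample}$ on this trial to obtain $(\ell,i)$\;
$y_\ell\leftarrow i$; $F\leftarrow F\setminus\{\ell\}$\;
}}
\Return $(y_1,\dots,y_m)$\;
\end{algorithm}

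For the analysis, put
\begin{equation*}
z_\ell=\sum_ip_iS_i^{(\ell)},\qquad Y_j=\sum_{\ell\in G_j}z_\ell^{-2},\qquad m_j=m2^{-j\alpha}.
\end{equation*}
We need three estimates, which are proved in the Appendix.

\begin{lemma}\label{lem:groups}
For every $j\ge0$,
\begin{equation*}
\E|G_j|\le4m_j,\qquad \E Y_j=\cO\big(m_jP_\alpha^{-2/\alpha}\big),\qquad
\E W_j=\cO\Big(s_j\Big[\frac{m_j}{n}+\log(1+m_j)\Big]\Big).
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:small}(b)]
Condition on all the weights. The definition of $W_j$ makes each trial valid. A call to $\mathsf{Resample}$ returns $(\ell,i)$ with probability
\begin{equation*}
\frac{z_\ell}{\sum_{\ell'\in F}z_{\ell'}}\cdot\frac{p_iS_i^{(\ell)}}{z_\ell}.
\end{equation*}
Multiply these probabilities along an execution and sum over the possible orders in which the indices $\ell$ are removed. The products of the first factors sum to one, so the output has probability $\prod_\ell p_{y_\ell}S^{(\ell)}_{y_\ell}/z_\ell$. The vectors $S^{(\ell)}$ are independent, and Lemma~\ref{lem:stable}(a) shows that the average of this product is $\prod_\ell p^{(\alpha)}_{y_\ell}$. The sampler is therefore exact.

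We now bound the cost of group $j$. When $|F|=r$, H\"older's inequality gives $r\le(\sum_{\ell\in F}z_\ell)^{2/3}Y_j^{1/3}$. The trial therefore succeeds with probability
\begin{equation*}
\frac1{W_j}\sum_{\ell\in F}z_\ell\ge\frac{r^{3/2}}{W_jY_j^{1/2}} .
\end{equation*}
By Lemma~\ref{lem:resample}, the conditional expected cost of the group is
\begin{equation*}
\cO\Big(W_j^{1/2}Y_j^{1/4}\sum_{r=1}^{|G_j|}r^{-3/4}\Big)=\cO\big(W_j^{1/2}Y_j^{1/4}|G_j|^{1/4}\big).
\end{equation*}
Average over the weights, using H\"older's inequality with exponents $2,4,4$ and Lemma~\ref{lem:groups}. This gives
\begin{equation}\label{eq:sum}
\E T=\cO\Big(P_\alpha^{-\frac1{2\alpha}}\sum_{j\ge0}\sqrt{s_j}\Big[\frac{m_j}{\sqrt n}+\sqrt{m_j\log(1+m_j)}\Big]\Big).
\end{equation}

The first terms of the sum add up to $m\,n^{\frac1{2\alpha}-\frac12}\sum_j2^{j(1/2-\alpha)}$, and this series converges because $\alpha>1/2$. Since $s_j=(mn/m_j)^{1/\alpha}$, the second terms add up to
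\begin{equation*}
(mn)^{\frac1{2\alpha}}\sum_{j\ge0}f(m_j),\qquad f(u)=u^{\frac12-\frac1{2\alpha}}\sqrt{\log(1+u)} .
\end{equation*}
The function $f$ decays polynomially as $u\to\infty$ because $\alpha<1$. It also decays polynomially as $u\to0$, because $f(u)\le u^{1-1/(2\alpha)}$ and $\alpha>1/2$. Its sum along the geometric progression $(m_j)$ is thus $\cO(1)$, uniformly in $m$. This proves \eqref{eq:batch}.
\end{proof}

\section{LOWER BOUNDS}\label{sec:lower}

\subsection{Lower bound on the tail}

\begin{theorem}\label{thm:lower}
For every non-integer $\alpha>0$ there is $c_\alpha>0$ with the following property. For every $n\ge2$, every $(m,\epsilon)$-sampler, and every $t>0$, there is an oracle on which
\begin{equation*}
\Pr[T>t]\ \ge\ c_\alpha\min\Big\{1,\frac{mN}{t^{2\alpha}}\Big\}-2\epsilon .
\end{equation*}
\end{theorem}

We give half of the labels random amplitudes of order $1/t$ and attach a sign to each of these labels. An escort sample is correlated with the signs. An execution that stops within $t$ queries has no correlation with them at all.

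\begin{proof}
\textit{The prior.} There is a real Schwartz function $\psi$ whose Fourier transform $\int\psi(x)e^{-\mathrm i\xi x}\dd x$ vanishes for $|\xi|\le3$, and for which
\begin{equation*}
\int|\psi(x)|\dd x=1,\qquad \kappa:=\int\psi(x)|x|^{2\alpha}\dd x>0 .
\end{equation*}
Indeed, the Schwartz functions with this vanishing property form a vector space closed under complex conjugation. If $|x|^{2\alpha}$ integrated to zero against all of them, its distributional Fourier transform would have compact support. Then $|x|^{2\alpha}$ would be smooth, which is false for non-integer $\alpha$. Taking a real or imaginary part and rescaling gives $\psi$. Put $k=\lfloor n/2\rfloor$, and let $x_1,\dots,x_k$ be independent with density $|\psi|$. All their moments are finite.

\textit{The oracles.} Call the labels $1,\dots,k$ light. Let $b=1$ if $\alpha<1$ and $b=k$ if $\alpha>1$, and put $R=b^{1-\alpha}=\min\{1,k^{1-\alpha}\}$. Define
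\begin{equation*}
\ket h=\frac1{\sqrt b}\sum_{i=k+1}^{k+b}\ket i\ket i,\qquad
\ket v=\frac1t\sum_{i=1}^kx_i\ket i\ket i,\qquad
U_x=e^{\ket v\bra h-\ket h\bra v}\,V,
\end{equation*}
where $V$ is a fixed unitary with $V\ket0\ket0=\ket h$. With $\rho=\|v\|$, we have $U_x\ket0\ket0=\cos\rho\,\ket h+\rho^{-1}\sin\rho\,\ket v$. This is a valid oracle, since signs can be absorbed into the garbage states. For almost every $x$, the escort probability of a light label $i$ is
\begin{equation*}
e_i=\frac{|x_i|^{2\alpha}}{Rt^{2\alpha}D},\qquad\text{where}\quad
D=|\rho\cot\rho|^{2\alpha}+M,\quad M=\frac{\sum_j|x_j|^{2\alpha}}{Rt^{2\alpha}} .
\end{equation*}
Comparing the $\ell_2$ and $\ell_{2\alpha}$ norms on $\mathbb R^k$ gives $\rho^{2\alpha}\le M$. If $\rho>1$ then $D\ge M>1$, and if $\rho\le1$ then $\rho\cot\rho>1/2$. Hence $D\ge4^{-\alpha}$ always.

\textit{The score of ideal samples.} Let $J$ be the first light label in an output sequence, and define its score as $\sigma=\operatorname{sgn}\psi(x_J)$. Put $\sigma=0$ if no light label occurs. For $m$ independent escort samples,
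\begin{equation*}
\Pr[J=i\mid x]=me_iF,\qquad F=\frac1m\sum_{\ell=0}^{m-1}\Big(1-\frac MD\Big)^\ell .
\end{equation*}
Writing $\mu=mk/(Rt^{2\alpha})$, we obtain by symmetry
\begin{equation}\label{eq:ideal}
\E_{\mathrm{ideal}}\,\sigma=\mu\,\E\Big[\operatorname{sgn}\psi(x_1)\,|x_1|^{2\alpha}\,\frac FD\Big].
\end{equation}
We have $0\le F/D\le4^\alpha$, $1-4^\alpha mM\le F\le1$, and $\rho^{2\alpha}\le M\le mM$. Thus $F/D\to1$ as $mM\to0$, at a rate depending only on $\alpha$. Since $\E[mM]=\mu\,\E|x_1|^{2\alpha}$, Markov's inequality shows that $\E(F/D-1)^2\to0$ as $\mu\to0$, uniformly in $n,m,t$. With $F/D$ replaced by $1$, the expectation in \eqref{eq:ideal} is $\kappa$. By the Cauchy--Schwarz inequality, there is $\mu_0>0$ depending only on $\alpha$ such that $\E_{\mathrm{ideal}}\,\sigma\ge\kappa\mu/2$ whenever $\mu\le\mu_0$.

\textit{The score of the sampler.} Let $g_i(x)=\Pr[T\le t,\ J=i\mid x]$ for the given sampler, and fix all coordinates except $x_i$. Lemma~\ref{lem:analytic}(a) applies with $\|A_1\|=1/t$, so $g_i$ is entire in $x_i$ and bounded by $e^{2|\mathrm{Im}\,x_i|}$. By the Paley--Wiener--Schwartz theorem, its Fourier transform is supported in $[-2,2]$. Therefore $\int\psi(x_i)g_i(x)\dd x_i=0$, and
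\begin{equation*}
\E\big[\sigma\,\mathbf 1_{T\le t}\big]=\sum_{i=1}^k\E\big[\operatorname{sgn}\psi(x_i)\,g_i(x)\big]=0 .
\end{equation*}
Since $|\sigma|\le1$, it follows for $\mu\le\mu_0$ that
\begin{equation*}
\E_x\Pr[T>t\mid x]\ \ge\ \E\sigma\ \ge\ \E_{\mathrm{ideal}}\,\sigma-2\epsilon\ \ge\ \kappa\mu/2-2\epsilon .
\end{equation*}
Some $x$ attains this bound. If $\mu>\mu_0$, apply it at the larger value of $t$ for which $\mu=\mu_0$. Finally, $k/R\ge(n/3)^{\max\{1,\alpha\}}$, so $\mu=\Omega(mN/t^{2\alpha})$.
\end{proof}

\subsection{Lower bound on the expectation}

The hard oracle in Theorem~\ref{thm:lower} depends on $t$. The next theorem adds the contributions of all scales at a single oracle.

\begin{theorem}\label{thm:kl}
Let $\ket h,\ket u$ be orthonormal, let $V$ be unitary, and put $U_\theta=e^{\theta(\ket u\bra h-\ket h\bra u)}V$. Suppose an algorithm with finitely many possible outputs halts almost surely on every $U_\theta$, with output law $D_\theta$. Then its expected number of queries on $U_0$ satisfies
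\begin{equation}\label{eq:kl}
\E_0T\ \ge\ \frac1{2\pi}\int_{-\infty}^\infty\frac{\KL(D_0\|D_\theta)}{\theta^2}\dd\theta .
\end{equation}
\end{theorem}

\begin{proof}
We first show that every strictly positive trigonometric polynomial $g$ of degree at most $d$ satisfies
\begin{equation}\label{eq:logint}
\int_0^\infty\log\frac{g(0)^2}{g(\theta)g(-\theta)}\,\frac{\mathrm d\theta}{\theta^2}\le\pi d .
\end{equation}
By the Fej\'er--Riesz theorem, $g(\theta)=c\prod_{r=1}^d|1-\zeta_re^{\mathrm i\theta}|^2$ with $c>0$ and $|\zeta_r|<1$. Expanding the logarithms gives
\begin{equation*}
\log\frac{g(0)^2}{g(\theta)g(-\theta)}=-4\,\mathrm{Re}\sum_{r=1}^d\sum_{k\ge1}\frac{\zeta_r^k}{k}(1-\cos k\theta).
\end{equation*}
Since $\int_0^\infty(1-\cos k\theta)\theta^{-2}\dd\theta=\pi k/2$ and $\sum_k|\zeta_r|^k<\infty$, we may integrate term by term. The result is $-2\pi\sum_r\mathrm{Re}\frac{\zeta_r}{1-\zeta_r}$. This is at most $\pi d$, because $\mathrm{Re}\frac{\zeta}{1-\zeta}>-\frac12$ on the open unit disc.

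Fix an integer $L$. If the algorithm halts with output $y$ after $T\le L$ queries, record $\omega=(T,y)$ and put $t_\omega=T$. Otherwise record $\omega=*$ and put $t_*=L$. By Lemma~\ref{lem:analytic}(b), the probability of $\omega$ is a trigonometric polynomial in $\theta$ of degree at most $2t_\omega$. Mix the law of the record with the uniform distribution on the finite set of records, giving the latter weight $\delta>0$, and call the result $\Lambda_\theta$. Each $\Lambda_\theta(\omega)$ is strictly positive and has the same degree bound. Multiplying \eqref{eq:logint} by $\Lambda_0(\omega)$ and summing over $\omega$ gives
\begin{equation*}
\int_{-\infty}^\infty\frac{\KL(\Lambda_0\|\Lambda_\theta)}{\theta^2}\dd\theta\le2\pi\sum_\omega\Lambda_0(\omega)t_\omega\le2\pi(\E_0T+\delta L).
\end{equation*}

Map each record to its output, and map $*$ to a fixed output. This does not increase relative entropy. With $\delta=L^{-2}$ and $L\to\infty$, the image of $\Lambda_\theta$ converges to $D_\theta$ for every $\theta$. Lower semicontinuity of relative entropy and Fatou's lemma prove \eqref{eq:kl}.
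\end{proof}

\begin{corollary}\label{cor:exact}
For $\alpha>1/2$, every exact sampler for $m$ samples has expected cost at least
\begin{equation}\label{eq:exact}
\frac{m\,(n-1)^{|1-\alpha|/(2\alpha)}}{\sin(\pi/(2\alpha))} .
\end{equation}
For $0<\alpha\le1/2$, it has $\E T=\infty$ on an oracle for a point mass. For $\alpha=1/2$ and $0<\epsilon<1/10$, every $(1,\epsilon)$-sampler has expected cost at least $\frac{\sqrt{n-1}}{10\pi}\log\frac1{10\epsilon}$.
\end{corollary}

\begin{proof}
For $\alpha\le1$ we use the oracle family of~\cite{xgl}, with
\begin{equation*}
\ket h=\ket1\ket1,\qquad \ket u=\frac1{\sqrt{n-1}}\sum_{i=2}^n\ket i\ket i .
\end{equation*}
For $\alpha>1$ we interchange these two vectors. In both cases choose $V$ with $V\ket0\ket0=\ket h$, and put $a=(n-1)^{|1-\alpha|}$. For an exact sampler, the ratio $D_\theta/D_0$ equals $(1+a|\tan\theta|^{2\alpha})^{-m}$ on the support of $D_0$. Hence
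\begin{equation*}
\KL(D_0\|D_\theta)=m\log\big(1+a|\tan\theta|^{2\alpha}\big).
\end{equation*}
The identity $\sum_{k\in\mathbb Z}(\theta+k\pi)^{-2}=\sin^{-2}\theta$ and the substitution $s=\tan\theta$ show that, for every measurable $f\ge0$,
\begin{equation}\label{eq:tan}
\frac1{2\pi}\int_{-\infty}^\infty\frac{f(|\tan\theta|)}{\theta^2}\dd\theta=\frac1\pi\int_0^\infty\frac{f(s)}{s^2}\dd s .
\end{equation}
Theorem~\ref{thm:kl} and a rescaling of $s$ now give
\begin{equation*}
\E_0T\ge\frac{m\,a^{1/(2\alpha)}}{\pi}\int_0^\infty\frac{\log(1+s^{2\alpha})}{s^2}\dd s .
\end{equation*}
For $\alpha\le1/2$ the integral diverges at zero. For $\alpha>1/2$, integration by parts turns it into $2\alpha\int_0^\infty\frac{s^{2\alpha-2}}{1+s^{2\alpha}}\dd s=\pi/\sin\frac{\pi}{2\alpha}$.

For the last claim, let $s=|\tan\theta|$ satisfy $10\epsilon\le as\le1$. The escort probability of $\{2,\dots,n\}$ is $q=as/(1+as)\ge as/2\ge5\epsilon$. This set has probability at most $\epsilon$ under $D_0$ and at least $q-\epsilon$ under $D_\theta$. By data processing and the inequality $\KL(D\|D')\ge\sum_y(\sqrt{D(y)}-\sqrt{D'(y)})^2$,
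\begin{equation*}
\KL(D_0\|D_\theta)\ge(\sqrt{q-\epsilon}-\sqrt\epsilon)^2\ge q/5\ge as/10 .
\end{equation*}
Integrating over this range of $s$ in \eqref{eq:tan} proves the claim.
\end{proof}

At $\alpha=1$, the bound \eqref{eq:exact} equals $m$, which is attained by measuring $m$ prepared states. The constant in Theorem~\ref{thm:kl} is therefore sharp.

\begin{corollary}\label{cor:table}
For each $\alpha\in(0,2)\setminus\{1\}$ there is $\epsilon_\alpha>0$ for which Table~\ref{tab:main} holds. For $1/2<\alpha<1$, the optimal expected cost of $m$ exact samples is \eqref{eq:many}.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:large} and~\ref{thm:small}(a), our exact samplers satisfy $\Pr[T>t]\le CNt^{-2\alpha}$ for a constant $C$. Stop them after $t_\epsilon=(CN/\epsilon)^{1/(2\alpha)}$ queries and output an arbitrary label if they have not finished. The error is at most $\epsilon$, and the expected cost is at most
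\begin{equation*}
\int_0^{t_\epsilon}\min\{1,CNt^{-2\alpha}\}\dd t=
\begin{cases}
\cO(N^{1/(2\alpha)}),&\alpha>1/2,\\
\cO(n\log(1/\epsilon)),&\alpha=1/2,\\
\cO(\epsilon\,t_\epsilon),&\alpha<1/2.
\end{cases}
\end{equation*}
The first case also holds without stopping. This gives all upper bounds in the table.

For the lower bounds, let $\epsilon_\alpha=\min\{c_\alpha/3,1/20\}$. Theorem~\ref{thm:lower} with $m=1$ and $t=(c_\alpha N/(3\epsilon))^{1/(2\alpha)}$ gives $\Pr[T>t]\ge\epsilon$ on some oracle. The worst-case cost thus exceeds $t$, and the expected cost is at least $\epsilon t$. With $t=(mN)^{1/(2\alpha)}$ and $0\le\epsilon\le\epsilon_\alpha$, the same theorem gives $\Pr[T>t]\ge c_\alpha/3$, so the expected cost is $\Omega((mN)^{1/(2\alpha)})$. Corollary~\ref{cor:exact} supplies the remaining lower bounds, including the second term of \eqref{eq:many}. The upper bound in \eqref{eq:many} is Theorem~\ref{thm:small}(b) with $P_\alpha\ge1$.
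\end{proof}

The linear growth of \eqref{eq:many} in $m$ is caused by exactness. To see this, fix $n$ and $\epsilon>0$. Amplitude estimation~\cite{bhmt} finds every $\sqrt{p_i}$ to within $\delta$, with failure probability $\epsilon/2$, in $\cO_{n,\epsilon}(1/\delta)$ queries. The vector $(p_i^{\alpha/2})_i$ has norm at least one and is then known to within $\sqrt n\,\delta^\alpha$. By subadditivity of squared Hellinger distance, drawing $m$ samples from the estimated escort distribution incurs error at most $2\sqrt{mn}\,\delta^\alpha$. Hence an $(m,\epsilon)$-sampler needs only $\cO_{n,\epsilon}(m^{1/(2\alpha)})=o(m)$ queries for $1/2<\alpha<1$.

\appendices

\section{Proof of Lemma~\ref{lem:resample}}
\begin{proof}
The algorithm runs in stages $j=0,1,\dots$ and stops as soon as it obtains a value. At stage $j$, choose the least $K$ with $r:=1-\sum_{k\le K}w_k\le4^{-j}$. Consider the circuit that prepares
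\begin{equation*}
\sum_{k\le K}\sqrt{w_k}\ket k+\sqrt r\,\ket*,
\end{equation*}
runs $C_k$ on the branches $k\le K$, and prepares a fair coin. Mark an outcome if the coin shows heads and either the index is $*$ or the circuit returns a value. The marked probability $\sin^2\vartheta$ satisfies
\begin{equation*}
z\le2\sin^2\vartheta\le\min\{1,z+r\},
\end{equation*}
and in particular $\sin2\vartheta\ge\sqrt z$.

The stage consists of $21$ attempts. An attempt applies a uniformly random number of Grover iterations from $\{0,\dots,2^j-1\}$ and measures. A marked outcome with $k\le K$ gives a value. On a marked outcome with index $*$, the attempt draws $k>K$ classically with probability $w_k/r$, runs $C_k$ once, and uses its result. In all other cases the attempt fails.

Grover iterations multiply all marked amplitudes by the same factor. Conditional on a marked outcome, an attempt therefore returns $y$ with probability $z_y/(2\sin^2\vartheta)$. It follows that the first value returned has law $z_y/z$.

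Let $j_0$ be the least $j\ge0$ with $4^{-j}\le z$. For $j\ge j_0$, the probability of a marked outcome is~\cite[Lemma 2]{bbht}
\begin{equation*}
\frac12-\frac{\sin(2^{j+2}\vartheta)}{2^{j+2}\sin2\vartheta}\ge\frac14 ,
\end{equation*}
and a marked outcome gives a value with probability at least $z/(z+r)\ge1/2$. Such a stage fails with probability at most $(7/8)^{21}<1/16$. Stage $j$ is thus reached with probability at most $16^{j_0-j}\le16z^{-2}2^{-4j}$. The stages before it use $\cO(2^j)$ queries, which proves the tail bound. Integrating it gives $\E T=\cO(z^{-1/2})$.
\end{proof}

\section{Proof of Lemma~\ref{lem:groups}}
\begin{proof}
Let $E_\ell$ be the event $\sum_iS_i^{(\ell)}>s_{j-1}$, which contains the event $\ell\in G_j$. By \eqref{eq:stable}, this sum is distributed as $n^{1/\alpha}S$. Hence $\Pr[E_\ell]\le2\cdot2^{-(j-1)\alpha}\le4\cdot2^{-j\alpha}$ for $j\ge1$, and the last bound is trivial for $j=0$. Summing over $\ell$ proves the first estimate.

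As functions of the independent variables $S_1^{(\ell)},\dots,S_n^{(\ell)}$, the indicator of $E_\ell$ is nondecreasing and $z_\ell^{-2}$ is nonincreasing. Harris's inequality~\cite{harris} says that such functions are nonpositively correlated, so
\begin{equation*}
\E Y_j\le\sum_\ell\E\big[z_\ell^{-2}\mathbf 1_{E_\ell}\big]\le4m_j\,\E z_1^{-2}=4m_jP_\alpha^{-2/\alpha}\,\E S^{-2}.
\end{equation*}
The last moment is finite by \eqref{eq:stable}. This proves the second estimate.

For the third, put $L_i=s_j^{-1}\sum_{\ell=1}^mS_i^{(\ell)}\mathbf 1_{\ell\in G_j}$, so that $W_j=s_j\max_iL_i$. Since $\sum_iL_i\le|G_j|$, symmetry gives $\lambda:=\E L_i\le4m_j/n$. Each $L_i$ is a sum of independent random variables in $[0,1]$, and so $\E e^{L_i}\le e^{2\lambda}$. By Jensen's inequality,
\begin{equation*}
e^{\E\max_iL_i}\le1+\sum_i\E\big(e^{L_i}-1\big)\le1+n(e^{2\lambda}-1)\le(1+2n\lambda)e^{2\lambda}.
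\end{equation*}
Taking logarithms gives $\E\max_iL_i\le8m_j/n+\log(1+8m_j)$.
\end{proof}

\end{document}
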